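# The Irreversibility of Profiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist profiles a buyer who can make a hidden, all-or-nothing investment in his valuation, as in Nguyen and Tan (2026). We ask how payoffs can move as the seller's finite signal about the investment cost becomes more informative. A finite sequence of equilibrium payoffs can arise if and only if each buyer payoff, paired with each earlier or current seller payoff, is attainable in the one-shot problem. Profit can therefore rise and fall repeatedly, but its record high caps the buyer's payoff under all further data. Sequences that meet the condition strictly can be generated with a unique equilibrium at every step. We also characterize the payoffs attainable by adding to any given data. The most the buyer can obtain equals the smallest weighted bias with which those data can estimate his cost, using estimates between zero and the investment gain.

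## 1 Introduction

Data accumulate. A seller usually keeps what she has learned about her customers, and a platform or regulator may find it much easier to give her information than to make her forget it. It therefore matters which outcomes remain within reach once she knows something.

With fixed valuations, more information never lowers profit (Blackwell, 1953). In the surplus triangle of Bergemann, Brooks, and Morris (2015) (hereafter BBM), whatever the seller has gained is thus permanently unavailable to the buyer. Nguyen and Tan (2026) (hereafter NT) show that profit is no longer monotone when the buyer can raise his valuation before trade at a privately known cost. They characterize the payoffs attainable across all signals about that cost. Both no information and perfect information give the seller her lowest payoff, while some intermediate signals give her more.

We ask what can happen between these two ends. *Which sequences of payoffs can arise as profiling becomes more informative?* In particular, if further data can take the seller's gains away, can it return them to the buyer?

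Theorem 1 gives a complete answer in NT's binary-investment model. A sequence can arise if and only if every buyer payoff, paired with any earlier or current seller payoff, lies in NT's attainable set. Both payoffs may go up and down any number of times. But once the seller has earned a given profit, the buyer can never again obtain more than is compatible with that profit, *even after the seller has lost it*.

The restriction comes from a quantity that does move monotonically. We show that the profiling game is strategically zero-sum and that its value solves an estimation problem. The seller's equilibrium discount from the high price acts as an estimator of the buyer's cost, and it minimizes a weighted average of absolute bias. We call the minimum the *residual bias* of her data. Information can only reduce it, and it lies between the buyer's actual payoff and the highest buyer payoff compatible with the seller's profit (Proposition 1). To show that there is no other restriction, we construct increasingly informative signals, each of which supports a whole rectangle of payoffs under the Pareto frontier (Proposition 2).

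We then fix an arbitrary finite signal that the seller already holds. Theorem 2 characterizes all payoffs attainable by adding to it. The buyer's best such payoff is exactly the residual bias. Noise alone therefore does not protect him: a single noisy bit can force the perfect-profiling payoffs, whatever is added later.

Finally, the freedom in Theorem 1 does not come from equilibrium selection. Theorem 3 generates every path that satisfies the inequalities strictly with a unique equilibrium at each date. This can be done by adding one bit per date or, alternatively, by adding observations that are independent given the buyer's cost.

**Related Literature.** The model and the one-date payoff set are due to NT, and our construction builds on their dual-cutoff signal. Their characterization is the one-date case of Theorem 1 and the no-data case of Theorem 2. They do not characterize the effects of refining a given signal or address unique implementation. Ichihashi (2025) studies a related design problem in crime deterrence. With exogenous demand, Farboodi, Haghpanah, and Shourideh (2025) determine when all refinements move weighted surplus in one direction, and Fainmesser, Galeotti, Momot, and Renou (2026) study how a platform builds profiles from purchases. We describe the possible movements in a setting where neither payoff is monotone. In the hold-up literature, Gul (2001) studies unobservable investment, while Lau (2008) and Nguyen and Tan (2019) study information about the investment itself.

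Our tools have earlier sources. Strategically zero-sum games are due to Moulin and Vial (1978), and it is standard that information helps its holder in a zero-sum game (see Pęski, 2008). Our loss function is a multiple of the quantile regression loss of Koenker and Bassett (1978). The recommendation arguments follow Bergemann and Morris (2016), and the inequalities in Theorem 2 are supply-demand conditions in the spirit of Gale (1957).

## 2 Model

**Primitives.** We use NT's model. A seller (she) with zero cost faces a buyer (he) who wants one unit. Both are risk neutral. The buyer values the good at $L>0$ unless he invests, in which case he values it at $H>L$. Write $\gamma:=H-L$. His investment cost $c$ is private and has distribution $F$, with a positive continuous density $f$ on $[\underline c,\bar c]$, where $0<\underline c<\bar c<\gamma$.

**Profiling.** A signal structure $\pi$ consists of a finite set $S$ and measurable probabilities $\pi_s(c)$ that type $c$ generates $s\in S$. The investment decision does not affect the signal. We say that $\pi'$ *refines* $\pi$ if it is Blackwell more informative, that is, if $\pi_s(c)=\sum_{s'}g(s\mid s')\pi'_{s'}(c)$ for some stochastic matrix $g$.

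**Timing.** Knowing $\pi$ and $c$, the buyer decides whether to invest. The seller then sees only the signal and posts a price, which we may take to be $L$ or $H$. The buyer purchases if the price does not exceed his valuation.

**Equilibrium.** Let $x(c)$ be the probability that type $c$ invests, and let $y_s$ be the probability of price $L$ after signal $s$. Type $c$ then faces price $L$ with probability $q(c)=\sum_s y_s\pi_s(c)$. The payoffs are

$$U_B(x,q)=\mathbb E[x(\gamma q-c)],\qquad U_S(x,q)=H\,\mathbb E[x]+\mathbb E[(L-Hx)q].\tag{1}$$

We study Bayes-Nash equilibria and identify buyer strategies that agree almost everywhere. The buyer can secure $0$ and the seller can secure $L$.

**Accumulation.** A *path* is a finite sequence $(u_B^t,u_S^t)_{t=1}^T$. It is *attainable* if there are signal structures $\pi^1,\dots,\pi^T$, each refining its predecessor, such that $(u_B^t,u_S^t)$ is an equilibrium payoff under $\pi^t$. We call $t$ a date. Each date is a separate play of the one-shot game with the same primitives, as when successive cohorts of buyers meet an improving profiling technology.

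**The one-date benchmark.** Define

$$\xi(\tau):=\frac L\gamma\mathbb E[c]-\frac H\gamma\int_{\underline c}^{\tau}c\,dF=\frac L\gamma\int_\tau^{\bar c}c\,dF-\int_{\underline c}^{\tau}c\,dF,\tag{2}$$

and let $\bar U_B(u_S):=\xi(F^{-1}(u_S/H))$. Both functions are continuous and strictly decreasing. Let $\tau_B^*$ and $\tau_S^*$ solve $F(\tau_B^*)H=L$ and $\xi(\tau_S^*)=0$. NT show that $\underline c<\tau_B^*<\tau_S^*<\bar c$. They also show (Theorem 1 and Proposition 2) that the payoffs attainable at a single date form the convex set

$$\mathcal A:=\{(u_B,u_S):\ L\le u_S\le F(\tau_S^*)H,\ \ 0\le u_B\le\bar U_B(u_S)\}.$$

## 3 Main Results

### 3.1 Attainable Paths

We begin by finding a quantity that links different signal structures. NT observe that a noninvestor can be offered $L$ with probability at most $c/\gamma$. Equilibrium surplus under the investment strategy $x$ is therefore at most

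$$W(x):=\mathbb E\Big[x(H-c)+(1-x)\frac c\gamma L\Big]=\frac L\gamma\mathbb E[c]+H\,\mathbb E\Big[x\Big(1-\frac c\gamma\Big)\Big].\tag{3}$$

Let $\Phi(x,q):=W(x)-U_S(x,q)$ be the part of this bound that the seller does not capture. By (1) and (3),

$$\Phi(x,q)=\mathbb E\Big[(Hx-L)\Big(q-\frac c\gamma\Big)\Big]=\frac H\gamma U_B(x,q)-\frac L\gamma\mathbb E[\gamma q-c].\tag{4}$$

Given $x$, the seller maximizes profit by minimizing $\Phi$. Given $q$, the last expression shows that the buyer maximizes his payoff by maximizing $\Phi$. Hence *the equilibria are exactly the saddle points of $\Phi$*. A saddle point exists, and all saddle points have the same value (Lemma 1 in Appendix A).

To compute that value, write $b^+=\max\{b,0\}$ and

$$\ell(b):=b^++\frac L\gamma(-b)^+.$$

Since $Hx(c)-L$ ranges over $[-L,\gamma]$, maximizing type by type gives

$$\max_x\Phi(x,q)=\mathbb E[\ell(\gamma q-c)].\tag{5}$$

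Now regard the expected discount $\hat c_s:=\gamma y_s$ as an *estimator* of $c$. Its *bias* at $c$ is $\sum_s\hat c_s\pi_s(c)-c=\gamma q(c)-c$. The value of the game is thus the **residual bias**

$$M(\pi):=\min_{\hat c\in[0,\gamma]^S}\ \mathbb E\Big[\ell\Big(\sum_s\hat c_s\pi_s(c)-c\Big)\Big].\tag{6}$$

**Proposition 1.** *Every equilibrium under $\pi$, with buyer strategy $x$ and payoffs $(u_B,u_S)$, satisfies*

$$u_B\ \le\ M(\pi)\ =\ W(x)-u_S\ \le\ \bar U_B(u_S).\tag{7}$$

*If $\pi'$ refines $\pi$, then $M(\pi')\le M(\pi)$.*

*Proof.* The equality says that $\Phi$ equals the value of the game at a saddle point. Buyer optimality and (5) give

$$u_B=\mathbb E[(\gamma q-c)^+]\le\mathbb E[\ell(\gamma q-c)]=M(\pi).$$

For the last inequality, let $\tau$ solve $F(\tau)H=u_S$. The seller could always charge $H$, so $\mathbb E[x]\le F(\tau)$. This is NT's hold-up risk constraint. The weight $1-c/\gamma$ in (3) is positive and decreasing, so

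$$W(x)\le W(\mathbf 1\{c\le\tau\})=\xi(\tau)+u_S.$$

Finally, a seller who observes $\pi'$ can simulate $\pi$. Every bias function feasible in (6) under $\pi$ is therefore feasible under $\pi'$. ∎

Along an attainable path, Proposition 1 yields, for all $r\le t$,

$$u_B^t\ \le\ M(\pi^t)\ \le\ M(\pi^r)\ \le\ \bar U_B(u_S^r).\tag{8}$$

Our main result is that accumulation imposes nothing else.

**Theorem 1.** *A path is attainable if and only if $(u_B^t,u_S^r)\in\mathcal A$ for all $r\le t$. Equivalently, for every $t$,*

$$L\le u_S^t\le F(\tau_S^*)H\qquad\text{and}\qquad 0\le u_B^t\le\bar U_B\Big(\max_{r\le t}u_S^r\Big).\tag{RC}$$

Necessity of the *record constraint* (RC) follows from (8) and individual rationality. Sufficiency is proved in Subsection 3.2.

With fixed valuations, the pair $(u_B^t,u_S^r)$ lies in BBM's triangle because profit never falls. Here profit can fall, but the implication for the buyer survives.

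**Corollary 1.**

1. *Once an attainable path reaches the Pareto frontier of $\mathcal A$, the buyer never does better than at that date. After the seller-optimal payoff, he receives zero at every date.*
2. *Any two points of $\mathcal A$ form an attainable path when the one with weakly lower profit comes first. Both orders are attainable if and only if their componentwise maximum lies in $\mathcal A$.*

Both parts follow from (RC) because $\bar U_B$ is decreasing. The two ends of the frontier thus play different roles. The buyer-optimal payoff can be followed by any point of $\mathcal A$, whereas the seller-optimal payoff can be followed only by points that give the buyer nothing.

For an example, let $L=1$ and $H=2$, and let $c$ be uniform on $[0.1,0.9]$. Then $\bar U_B(u_S)=0.5-0.1u_S-0.2u_S^2$. The buyer's best payoff is $0.2$, and a ban on profiling gives him $0.1$. Suppose the seller's data have at some date earned her $1.25$. No additional data can then give the buyer more than $0.0625$, even if profit returns to $1$. Deleting all data is better for him than every possible addition.

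### 3.2 Attaining the Paths

Sufficiency follows from a stronger statement, in which the signal structures depend only on the sequence of profit records.

**Proposition 2.** *Let $\tau_B^*\le\tau_1\le\dots\le\tau_T\le\tau_S^*$. There are signal structures $\pi^1,\dots,\pi^T$, each refining its predecessor, such that every pair in*

$$[0,\xi(\tau_t)]\times[L,F(\tau_t)H]$$

*is an equilibrium payoff under $\pi^t$.*

Given a path satisfying (RC), define $\tau_t$ by $F(\tau_t)H=\max_{r\le t}u_S^r$. The date-$t$ payoffs lie in the date-$t$ rectangle, so Proposition 2 completes the proof of Theorem 1.

To construct the signals, put $\tau_0:=\tau_B^*$. For $t=0,\dots,T$, define $\phi_t$ by

$$\int_{\underline c}^{\phi_t}(\gamma-c)\,dF=\xi(\tau_t).\tag{9}$$

Since $L(1-F(\tau_0))=\gamma F(\tau_0)$ and $c<\gamma$, equation (2) gives $\xi(\tau_0)<\int_{\underline c}^{\tau_0}(\gamma-c)\,dF$. Thus the $\phi_t$ exist and satisfy $\underline c\le\phi_T\le\dots\le\phi_0<\tau_0$.

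The profiling technology draws two auxiliary variables, independently given $c$. The buyer observes neither draw.

- A *flag* $z\in\{0,1\}$ equals $1$ with probability $c/\gamma$.
- An *alias* $w\in[\underline c,\tau_S^*]$ equals $c$ if $c\le\tau_S^*$. Otherwise it is drawn with density proportional to $wf(w)$.

At date $t$, the seller learns which of the following cells contains $(c,z,w)$:

$$\begin{aligned}
\mathcal L_0&=\{z=1,\ w\le\tau_0\}, & \mathcal L_r&=\{z=1,\ \tau_{r-1}<w\le\tau_r\}\quad(1\le r\le t),\\
\mathcal H_0&=\{z=0,\ c>\phi_0\}, & \mathcal H_r&=\{z=0,\ \phi_r<c\le\phi_{r-1}\}\quad(1\le r\le t),
\end{aligned}$$

$$\mathcal P_t=\{z=1,\ w>\tau_t\}\cup\{z=0,\ c\le\phi_t\}.$$

Between dates $t-1$ and $t$, the pool $\mathcal P_{t-1}$ splits into $\mathcal L_t$, $\mathcal H_t$, and $\mathcal P_t$. No other cell changes, so $\pi^t$ refines $\pi^{t-1}$.

The alias prepares for later dates. Types above $\tau_S^*$ never invest in the construction, and their presence makes the seller willing to charge $L$. Once she has learned to tell them apart from another group, they cannot be pooled with that group again. The alias therefore assigns them in advance to the types who may invest later.

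#### Proof of Proposition 2

Fix $t$ and $\theta\in[0,1]$. The seller charges $L$ on each $\mathcal L_r$ and $H$ on each $\mathcal H_r$. On $\mathcal P_t$, she charges $L$ with probability $\theta$. The buyer uses any convex combination $x$ of

$$\overline x(c)=\mathbf 1\{c\le\tau_t\}\qquad\text{and}\qquad
\underline x(c)=\begin{cases}1&\text{if }c\le\phi_t\text{ or }\phi_0<c\le\tau_0,\\ L/H&\text{if }\phi_t<c\le\phi_0,\\ 0&\text{if }c>\tau_0.\end{cases}$$

Note that $\underline x\le x\le\overline x$, that $x=1$ up to $\phi_t$, and that $x=0$ above $\tau_t$.

**Buyer optimality and payoff.** A type $c\le\phi_t$ faces $q(c)=c/\gamma+\theta(1-c/\gamma)$, so investing yields $\theta(\gamma-c)\ge0$. A type in $(\phi_t,\tau_t]$ faces $q(c)=c/\gamma$ and is indifferent. A type above $\tau_t$ is offered $L$ only if $z=1$, so $q(c)\le c/\gamma$ and not investing is optimal. Hence $x$ is a best reply. By (9), $u_B=\theta\xi(\tau_t)$.

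**Seller optimality and payoff.** For an event $E$, let $\Delta(E):=\mathbb E[(L-Hx(c))\mathbf 1_E]$ be the gain from charging $L$ rather than $H$ on $E$.

The equation $\xi(\tau_S^*)=0$ says that $L\int_{\tau_S^*}^{\bar c}(c/\gamma)\,dF=\int_{\underline c}^{\tau_S^*}c\,dF$. So for an interval $I\subseteq[\underline c,\tau_S^*]$, the types above $\tau_S^*$ contribute $\int_Ic\,dF$ to $\Delta(\{z=1,w\in I\})$. Adding the types in $I$ gives

$$\Delta(\{z=1,w\in I\})=\int_Ic\,dF+\int_I\frac c\gamma(L-Hx)\,dF=\frac H\gamma\int_Ic\,(1-x)\,dF.\tag{10}$$

Thus $\Delta(\mathcal L_r)\ge0$ for $0\le r\le t$, with equality when $x=\overline x$.

On the pool, (10), (2), and (9) give

$$\Delta(\mathcal P_t)=\frac H\gamma\int_{\tau_t}^{\tau_S^*}c\,dF-\int_{\underline c}^{\phi_t}(\gamma-c)\,dF=\big[\xi(\tau_t)-\xi(\tau_S^*)\big]-\xi(\tau_t)=0.$$

For $1\le r\le t$, we have $x\ge\underline x=L/H$ on $\mathcal H_r$. Hence $\Delta(\mathcal H_r)\le0$, with equality when $x=\underline x$. On the remaining cell, $x=\underline x$ gives

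$$\begin{aligned}
\Delta(\mathcal H_0)&=L\int_{\tau_0}^{\bar c}\Big(1-\frac c\gamma\Big)dF-\int_{\phi_0}^{\tau_0}(\gamma-c)\,dF\\
&=\big[L-HF(\tau_0)\big]-\xi(\tau_0)+\int_{\underline c}^{\phi_0}(\gamma-c)\,dF=0.
\end{aligned}$$

Raising $x$ lowers $\Delta$, so $\Delta(\mathcal H_0)\le0$ for every $x$ under consideration. The seller's strategy is therefore a best reply.

When $x=\overline x$, price $H$ is optimal in every cell, so $u_S=F(\tau_t)H$. When $x=\underline x$, price $L$ is optimal in every cell, so $u_S=L$. For fixed $\theta$, profit is affine in $x$. Varying $\theta$ and $x$ separately thus fills the rectangle. ∎

## 4 A Seller Who Already Has Data

Theorem 1 uses only past payoffs. Suppose now that the seller's current signal structure $\pi$ is known. Call a payoff pair *reachable from $\pi$* if it is an equilibrium payoff under some refinement of $\pi$.

With fixed valuations, one would apply BBM separately after each signal. That approach fails here, because the buyer invests before the signal is drawn and his incentive depends on the prices after all signals.

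Given $x$, define

$$\Delta_s(x):=\mathbb E[(L-Hx)\pi_s],\qquad R_\pi(x):=H\,\mathbb E[x]+\sum_{s\in S}\Delta_s(x)^+.$$

Thus $R_\pi(x)$ is the profit that the seller can secure from her current data alone.

For $J\subseteq S$, write $\pi_J=\sum_{s\in J}\pi_s$, and consider the probability that type $c$ generates a signal in $J$ and is offered $L$. For a noninvestor, it is at most $\min\{c/\gamma,\pi_J\}$. For an investor, it is at least $(c/\gamma-1+\pi_J)^+$. A low price earns the seller $L$ from a noninvestor and costs her $\gamma$ on an investor. Her net gain on $J$ must cover what her current data already offer there. Accordingly, call $x$ *sustainable* if, for every $J\subseteq S$,

$$L\,\mathbb E\Big[(1-x)\min\Big\{\frac c\gamma,\pi_J\Big\}\Big]-\gamma\,\mathbb E\Big[x\Big(\frac c\gamma-1+\pi_J\Big)^+\Big]\ \ge\ \sum_{s\in J}\Delta_s(x)^+.\tag{11}$$

**Theorem 2.** *A pair $(u_B,u_S)$ is reachable from $\pi$ if and only if $u_B\ge0$ and some sustainable $x$ satisfies*

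$$W(x)-u_B\ \ge\ u_S\ \ge\ R_\pi(x).\tag{12}$$

The proof is in Appendix B. If $S$ has one element, then $R_\pi(x)=\max\{L,H\mathbb E[x]\}$ and (11) reduces to $W(x)\ge R_\pi(x)$. Since cutoff strategies maximize $W$ for a given $\mathbb E[x]$, we recover NT's Proposition 1. Existing data add one hold-up constraint for each set of signals.

The theorem also gives residual bias an exact welfare meaning.

**Corollary 2.** *The highest buyer payoff reachable from $\pi$ is $M(\pi)$. If $u_S$ is an equilibrium profit under $\pi$, then both $(M(\pi),u_S)$ and $(0,u_S+M(\pi))$ are reachable from $\pi$.*

*Proof.* The upper bound follows from Proposition 1. Let $x$ be the buyer's strategy in the given equilibrium. The necessity part of the proof of Theorem 2, applied to $\pi$ itself, shows that $x$ is sustainable. Also $R_\pi(x)=u_S$ and $W(x)=u_S+M(\pi)$. Both pairs therefore satisfy (12). ∎

We can now say when adding data is futile. Call an estimator *unbiased* if its bias is zero for almost every $c$.

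**Proposition 3.**

1. *Let $\beta\in[0,1)$, and let $b$ be the bias of an estimator under $\pi$ with values in $[\beta\gamma,\gamma]$. Every pair reachable from $\pi$ satisfies*
$$u_B+\beta(u_S-L)\le\mathbb E[\ell(b)].\tag{13}$$
2. *Every pair reachable from $\pi$ has $u_B=0$ if and only if $\pi$ admits an unbiased estimator with values in $[0,\gamma]$.*
3. *The only pair reachable from $\pi$ is $(0,L)$ if and only if $\pi$ admits an unbiased estimator with values in $(0,\gamma]$.*

The proof is in Appendix B. We illustrate the result with three kinds of data.

**Categories.** Suppose the signal assigns types deterministically to finitely many categories. The conditional mean of any estimator then takes finitely many values, so no estimator is unbiased. However fine the categories are, a positive buyer payoff remains reachable.

**One noisy bit.** Let $S=\{0,1\}$ and $\pi_1(c)=(c-\delta)/(\gamma-\delta)$, where $0\le\delta\le\underline c$. The estimator $(\hat c_0,\hat c_1)=(\delta,\gamma)$ is unbiased. For every $\delta>0$, the only reachable pair is therefore $(0,L)$, the payoff under perfect profiling. At $\delta=0$, however, this is the signal with which NT attain the seller's *highest* payoff. An arbitrarily small change in that signal removes her entire gain, and no further data can restore it.

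**Repeated measurements.** Suppose the seller sees $n$ measurements that, given $c$, are independent with mean $c$. Each takes finitely many values in a fixed interval of length $D$. Let $\rho:=\min\{\underline c/2,\gamma-\bar c\}$, and estimate $c$ by truncating the sample mean to $[\underline c/2,\gamma]$.

Truncation changes the sample mean by at most $D$, and only when that mean is at least $\rho$ away from $c$. By Hoeffding's (1963) inequality, this has probability at most $2e^{-2n\rho^2/D^2}$. Since $\ell(b)\le(H/\gamma)|b|$, inequality (13) gives

$$u_B+\frac{\underline c}{2\gamma}(u_S-L)\ \le\ \frac{2DH}{\gamma}\,e^{-2n\rho^2/D^2}.$$

Both parties' reachable gains over $(0,L)$ thus vanish exponentially in $n$.

## 5 Unique Equilibrium

The construction in Proposition 2, like NT's, leaves many types indifferent. The noisy-bit example shows that such equilibria can be fragile. Away from the boundary, however, Theorem 1 needs neither indifference nor equilibrium selection.

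Call an equilibrium *strict* if every type, and the seller after every signal, has a unique best reply.

**Theorem 3.** *Suppose a path satisfies every inequality in (RC) strictly. It is then attained by successively refining signal structures, each of which has a unique equilibrium, and that equilibrium is strict. The structure $\pi^t$ can be taken to reveal observations $d_1,\dots,d_t$ with either one of the following properties:*

1. *each $d_t$ is binary; or*
2. *$d_1,\dots,d_T$ take finitely many values and are independent given $c$.*

These paths are dense among attainable paths. Indeed, since $\mathcal A$ is convex, mixing any attainable path with a constant path in the interior of $\mathcal A$ makes all the inequalities strict. For $T=1$, the theorem says that every interior point of NT's set is the unique equilibrium payoff under some binary signal.

The proof is in Appendix B. We write the incentive constraints at all dates as one linear system and exhibit a solution at which every constraint is slack. Mixing in a little of this solution makes incentives strict. The zero-sum structure then rules out all other equilibria.

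## 6 Concluding Remarks

When valuation depends on a hidden binary investment, neither party's payoff is monotone in the seller's information. Residual bias is monotone, and it equals the most that further data can deliver to the buyer. Its only implication for payoff paths is that the seller's record profit caps all later buyer payoffs.

NT emphasize that policy should attend to which types are profiled accurately. Our results add that the seller's existing data limit what such a policy can do. Within the model, an information policy that gives the buyer more than $M(\pi)$ must take some information away.

Two limits should be noted. The zero-sum identity (4) uses the binary investment decision, and we make no claim about richer investment technologies. Also, the signals we construct need not be monotone or continuous in $c$. Under such restrictions (RC) remains necessary, but we do not know which further constraints appear.

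## A Appendix: Supporting Results

**Lemma 1.** *Under every $\pi$, the function $\Phi$ has a saddle point, and every saddle point has value $\min_y\max_x\Phi$. A strict equilibrium is the only equilibrium.*

*Proof.* The function $\Phi$ depends on $x$ only through the finite vector $\big((\mathbb E[x\pi_s])_{s\in S},\mathbb E[xc]\big)$. The set of these vectors is convex and compact, being a continuous linear image of the weak* compact set of buyer strategies. Since $\Phi$ is affine in this vector and affine in $y\in[0,1]^S$, the minimax theorem gives the first claim.

If $(x,y)$ and $(x',y')$ are saddle points, so are $(x,y')$ and $(x',y)$. Thus $y'$ is a best reply to $x$, and $x'$ is a best reply to $y$. If $(x,y)$ is strict, then $y'=y$ and $x'=x$ almost everywhere. ∎

We also use the following form of the purification theorem of Dvoretzky, Wald, and Wolfowitz (1951), which applies because $F$ is atomless.

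**Lemma 2.** *Let $\Omega$ be a finite set of labels and $m(\omega\mid c)$ a measurable probability kernel. Let $g_1,\dots,g_n$ be bounded measurable functions of $(c,\omega)$. There is a measurable $\omega^*:[\underline c,\bar c]\to\Omega$ such that, for every $i$,*

$$\mathbb E\big[g_i(c,\omega^*(c))\big]=\mathbb E\Big[\sum_\omega m(\omega\mid c)\,g_i(c,\omega)\Big].$$

The lemma lets us design signals that depend on a random label known to the buyer, and then make the label a function of $c$. The resulting signal depends on the type alone, as the model requires.

## B Appendix: Omitted Proofs

### Proof of Theorem 2

**Necessity.** Take an equilibrium under a refinement of $\pi$, with buyer strategy $x$. Let the seller simulate $s\in S$ from her signal, independently of her price randomization. Let $q_s(c)$ be the probability that type $c$ generates $s$ and is offered $L$. Then $0\le q_s\le\pi_s$ and $\sum_sq_s=q$.

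The seller could switch to $H$ whenever the simulated signal is $s$. She could also switch to $L$. Neither deviation is profitable, so $\mathbb E[(L-Hx)q_s]\ge\Delta_s(x)^+$. Sum over $s\in J$ and write $q_J=\sum_{s\in J}q_s$. Since $L-Hx=L(1-x)-\gamma x$,

$$L\,\mathbb E[(1-x)q_J]-\gamma\,\mathbb E[xq_J]\ge\sum_{s\in J}\Delta_s(x)^+.$$

Where $x<1$, buyer optimality gives $q\le c/\gamma$, so $q_J\le\min\{c/\gamma,\pi_J\}$. Where $x>0$, it gives $q\ge c/\gamma$, so $q_J\ge(c/\gamma-1+\pi_J)^+$. Hence $x$ is sustainable.

The seller can price on $s$ alone, so $u_S\ge R_\pi(x)$. Proposition 1 gives $u_B+u_S\le W(x)$, and individual rationality gives $u_B\ge0$.

**Sufficiency.** Fix a sustainable $x$ and abbreviate $\Delta_s=\Delta_s(x)$. Give type $c$ the label $a=1$ with probability $x(c)$, and the label $a=0$ otherwise. A *scheme* specifies probabilities $q_s^a(c)\in[0,\pi_s(c)]$ of signal $s$ together with a recommendation of $L$. Put

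$$\sigma_s:=L\,\mathbb E[(1-x)q_s^0]-\gamma\,\mathbb E[xq_s^1].$$

Call the scheme *obedient* if

$$\sum_sq_s^0(c)\le\frac c\gamma\le\sum_sq_s^1(c)\ \text{ for all }c,\qquad\sigma_s\ge\Delta_s^+\ \text{ for all }s.\tag{14}$$

Its payoffs are $u_B=\mathbb E[x(\gamma\sum_sq_s^1-c)]$ and $u_S=H\mathbb E[x]+\sum_s\sigma_s$.

*Step 1: Some obedient scheme has $\sum_sq_s^0=\sum_sq_s^1=c/\gamma$.* Given an ordering of $S$, let $J_j$ consist of its first $j$ elements. Define a scheme through the partial sums

$$\sum_{s\in J_j}q_s^0=\min\Big\{\frac c\gamma,\pi_{J_j}\Big\},\qquad\sum_{s\in J_j}q_s^1=\Big(\frac c\gamma-1+\pi_{J_j}\Big)^+.$$

The increments lie in $[0,\pi_s]$, and both totals equal $c/\gamma$. By (11), this scheme satisfies

$$\sum_{s\in J_j}(\sigma_s-\Delta_s^+)\ge0\quad\text{for every }j.\tag{15}$$

Let $K$ be the convex hull of the vectors $\sigma$ obtained from all orderings. Suppose no point of $K$ weakly dominates $(\Delta_s^+)_s$. Strict separation then gives $\eta\in\mathbb R_+^S$ with $\sum_s\eta_s(\sigma_s-\Delta_s^+)<0$ throughout $K$.

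Order $S$ by decreasing $\eta_s$. Then $\eta$ is a nonnegative combination of the indicators of the sets $J_j$, so (15) gives the opposite inequality for this ordering. This is a contradiction. Some mixture of these schemes is therefore obedient.

*Step 2: Obedient schemes give every pair with $u_B\ge0$ that satisfies (12).* The scheme from Step 1 has payoffs $(0,W(x))$. We modify it in two separate ways.

First, scale down each $q_s^0$ until $\sigma_s=\Delta_s^+$. This is possible because $\sigma_s\le0$ when $q_s^0=0$. The payoffs become $(0,R_\pi(x))$.

Second, starting again from Step 1, move each $q_s^1$ linearly toward $\pi_s$ until $\sigma_s=\Delta_s^+$. This is possible because $\sigma_s\le\Delta_s$ when $q_s^1=\pi_s$. The sum of payoffs is unchanged, so they become $(W(x)-R_\pi(x),R_\pi(x))$.

Both modifications preserve (14). The constraints and payoffs are affine in the scheme, so mixtures fill the required triangle.

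*Step 3: Purification.* By Lemma 2, replace the label by a function $a(c)$ that preserves the expectations of

$$a,\qquad a\Big(\gamma\sum_sq_s^a-c\Big),\qquad(L-Ha)q_s^a,\qquad(L-Ha)\pi_s\qquad(s\in S).$$

Let type $c$ generate $(s,L)$ with probability $q_s^{a(c)}(c)$ and $(s,H)$ with probability $\pi_s(c)-q_s^{a(c)}(c)$. This structure refines $\pi$.

Suppose the buyer invests exactly when $a(c)=1$ and the seller follows the recommendation. The buyer is optimizing by (14). The seller's gain from $L$ over $H$ is $\sigma_s\ge0$ after $(s,L)$ and $\Delta_s-\sigma_s\le0$ after $(s,H)$. This is an equilibrium with the payoffs of the scheme. ∎

### Proof of Proposition 3

*Part 1.* Take an equilibrium under a refinement of $\pi$, with buyer strategy $x$. Let $\hat q=(c+b)/\gamma$ be the conditional mean of the estimator divided by $\gamma$. Then $\hat q=\beta+(1-\beta)q'$ for some $q'$ that the seller can implement. Hence $U_S(x,\hat q)\le\beta L+(1-\beta)u_S$. By (5) and (7),

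$$\mathbb E[\ell(b)]\ \ge\ W(x)-U_S(x,\hat q)\ \ge\ u_B+u_S-\beta L-(1-\beta)u_S,$$

which is (13).

*Part 2.* The minimum in (6) is attained, and $\ell$ vanishes only at zero. The claim follows from Corollary 2.

*Part 3.* Since $S$ is finite, an estimator with values in $(0,\gamma]$ satisfies the hypothesis of part 1 for some $\beta>0$. If it is unbiased, (13) and individual rationality force $(u_B,u_S)=(0,L)$.

Conversely, suppose only $(0,L)$ is reachable. Write $q_y=\sum_sy_s\pi_s$. By part 2, the convex set

$$Y:=\{y\in[0,1]^S:\ q_y=c/\gamma\text{ almost everywhere}\}$$

is nonempty. Suppose it contains no strictly positive vector. By averaging, there is then a signal $s_0$ with $y_{s_0}=0$ throughout $Y$.

Let $V$ be the span of the functions $\pi_s$ in $L^2(F)$. It is finite dimensional and contains $c/\gamma$. So $Y$ is cut out of the cube by the equations $\mathbb E[h(q_y-c/\gamma)]=0$, with $h$ ranging over a basis of $V$. Linear programming duality, applied to $\max_{y\in Y}y_{s_0}=0$, gives $h\in V$ such that

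$$\mathbb E[h(q_y-c/\gamma)]\ge y_{s_0}\quad\text{for all }y\in[0,1]^S.$$

Since $h$ is bounded, $x:=(L+\varepsilon h)/H$ is a buyer strategy for small $\varepsilon>0$. By (4), $\Phi(x,q_y)\ge\varepsilon y_{s_0}\ge0$ for all $y$. Any $y^\circ\in Y$ makes $\Phi$ zero against every buyer strategy, so $(x,y^\circ)$ is a saddle point. Its profit satisfies

$$u_S-L=\Phi(x,1)-\Phi(x,q_{y^\circ})\ge\varepsilon,$$

a contradiction. Thus some $y\in Y$ is strictly positive, and $\gamma y$ is the required estimator. ∎

### Proof of Theorem 3

A *plan* is a measurable kernel $\mu(a,p\mid c)$ over investment recommendations $a\in\{0,1\}^T$ and price recommendations $p\in\{L,H\}^T$. Write $p^t=(p_1,\dots,p_t)$. Think of the buyer as knowing $(c,a)$ and of the date-$t$ seller as knowing $p^t$. Their gains from obedience at date $t$ are

$$G_t^B(c,a):=(2a_t-1)\sum_p\mu(a,p\mid c)\big(\gamma\mathbf 1\{p_t=L\}-c\big),$$

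$$G^S(h):=\pm\,\mathbb E\big[(L-Ha_t)\mathbf 1\{p^t=h\}\big]\qquad(h\in\{L,H\}^t),$$

where the sign is positive if $h$ ends in $L$ and negative otherwise. The plan is *obedient* if all these quantities are nonnegative, and *strict* if all are positive. Its date-$t$ payoffs are

$$\mathbb E\big[a_t(\gamma\mathbf 1\{p_t=L\}-c)\big]\qquad\text{and}\qquad\mathbb E\big[L\mathbf 1\{p_t=L\}+Ha_t\mathbf 1\{p_t=H\}\big].$$

All gains and payoffs are linear in $\mu$.

*Step 1: Every attainable path comes from an obedient plan.* Take structures $\pi^t$ and equilibria $(x^t,y^t)$ that attain the path. Draw $s_T$ from $\pi^T$, and obtain $s_{T-1},\dots,s_1$ by successive garbling. Using independent randomizations, draw $p_t$ according to $y^t_{s_t}$ and $a_t$ according to $x^t(c)$.

Given $c$, the vectors $a$ and $p$ are independent, so buyer optimality gives $G_t^B\ge0$. Given $s_t$, the history $p^t$ is independent of $(c,a_t)$, and its last entry is an optimal price at $s_t$. Summing over $s_t$ gives $G^S(h)\ge0$. The payoffs are those of the path.

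*Step 2: A strict plan exists.* For each $t$, define a plan $\mu^t$ whose $2T$ coordinates are independent given $c$, with the following probabilities. Here $\eta>0$ is small enough that all entries lie in $[0,1]$.

| Date | Probability of $a_r=1$ | Probability of $p_r=L$ |
|---|---|---|
| $r<t$ | $\mathbf 1\{c\le\tau_B^*\}$ | $\tau_B^*/\gamma$ |
| $r=t$ | $\big(L-\eta(c-\mathbb E[c])\big)/H$ | $c/\gamma$ |
| $r>t$ | $L/H$ | $c/\gamma$ |

The buyer is obedient before $t$ and indifferent from $t$ onward.

Before $t$, prices are uninformative and $\mathbb E[L-Ha_r]=0$. After $t$, the conditional mean of $L-Ha_r$ given $(c,p)$ is zero. So $G^S$ vanishes at histories of length other than $t$. At every history $h$ of length $t$, whichever price it ends in,

$$G^S(h)=\Pr\big(p^{t-1}=(h_1,\dots,h_{t-1})\big)\,\frac{\eta\operatorname{Var}(c)}\gamma>0.$$

The average of $\mu^1,\dots,\mu^T$ is therefore obedient, with $G^S(h)>0$ for every $h$.

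Now let $\nu$ draw $a$ uniformly and set $p_t=L$ exactly when $a_t=1$. Under $\nu$, each $G_t^B(c,a)$ equals $2^{-T}(\gamma-c)$ or $2^{-T}c$, and so is positive. There are finitely many seller constraints. Mixing the average plan with a small enough weight on $\nu$ thus gives a strict plan $\mu^\circ$.

*Step 3: A strict plan has the target payoffs.* Let $u$ be the target path and $u^\circ$ the payoff path of $\mu^\circ$. Since $u$ satisfies (RC) strictly, so does

$$u':=\frac{u-\varepsilon u^\circ}{1-\varepsilon}$$

for small $\varepsilon>0$. By Theorem 1 and Step 1, $u'$ comes from an obedient plan $\mu'$. Then $\mu:=(1-\varepsilon)\mu'+\varepsilon\mu^\circ$ is strict and has payoffs $u$.

*Step 4: Binary observations.* Factor $\mu(a,p\mid c)=m(a\mid c)\kappa(p\mid c,a)$. Strictness implies $m>0$. By Lemma 2, replace the label $a$ by a function $a(c)$ that preserves the joint law of $(a,p)$ and each $\mathbb E[ca_t]$. Draw $p$ from $\kappa(\cdot\mid c,a(c))$, and let $d_t=p_t$.

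At date $t$, let type $c$ choose $a_t(c)$ and let the seller charge $p_t$. The buyer's choice is strictly optimal because $G_t^B(c,a(c))>0$. The seller's choice is strictly optimal because every $G^S(h)$ is preserved. The payoffs are also preserved. By Lemma 1, this equilibrium is unique. This proves the theorem with property 1.

*Step 5: Conditionally independent observations.* Return to $\mu$ before purification, and encode prices as bits. The date-$t$ observation will contain a recommendation for every possible history, but the seller will be able to read only the relevant one. The device is a one-time pad (Shannon, 1949), nested as in the garbling technique associated with Yao (1986).

For each history $h$ with length $1\le|h|<T$, draw a key $k_h$ uniformly from $\{0,1\}^{T-|h|}$. The keys are independent of each other and of $(c,a)$. Let $k_\emptyset$ be the zero string of length $T$, and let $k_h$ be empty when $|h|=T$.

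Given $(c,a,k)$, draw independent bits $j_h$ for all $h$ with $|h|<T$. The bit $j_h$ has the law of the next price after $h$ under $\kappa(\cdot\mid c,a)$, and is a fair bit if $h$ has probability zero. Define $p$ recursively by $p_{t+1}=j_{p^t}$. Then $p$ has law $\kappa(\cdot\mid c,a)$, whatever the keys are. With $\oplus$ denoting bitwise addition modulo two, set

$$e_h:=\big(j_h,k_{(h,j_h)}\big)\oplus k_h,\qquad d_t:=(e_h)_{|h|=t-1}.$$

The observations use disjoint sets of bits $j_h$, so they are independent given $(c,a,k)$.

From $d_1$ the seller reads $p_1$ and $k_{p^1}$. That key lets her read $p_2$ and $k_{p^2}$ from $d_2$, and so on. Call $h$ *off path* if it is not a prefix of $p$. Observing $(d_1,\dots,d_t)$ is equivalent to observing $p^t$ together with a string $n_t$. This string lists the keys $k_{p^1},\dots,k_{p^t}$ and then, in order of length and lexicographically, the off-path $e_h$ with $|h|<t$.

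Condition on $(c,a)$ and all the bits $j_h$. Extensions of off-path histories are off path, so the off-path strings $e_h$ depend only on the off-path keys. This map is a bijection, since the keys can be recovered starting from the longest histories. The off-path strings are therefore uniform and independent of the on-path keys. Hence $n_t$ is uniform and independent of $(c,a,p)$. The seller's gain from obeying $p_t$ after $(d_1,\dots,d_t)$ is thus a positive multiple of $G^S(p^t)$.

Finally, apply Lemma 2 to the label $(a,k)$, preserving the joint law of $(a,d_1,\dots,d_T)$ and each $\mathbb E[ca_t]$. The label is now a function of $c$, so the observations are independent given $c$. Type $c$ faces prices with law $\kappa(\cdot\mid c,a(c))$, and the seller's gains and both payoffs are unchanged. As in Step 4, the equilibrium at each date is strict and hence unique. ∎
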